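# When Are Moment Relaxations Always Tight? Lower and Upper Bounds for Outlier-Robust Geometric Perception

Claude

*Autonomous unpublished manuscript*

## Abstract

Certifiable outlier-robust perception rests on an empirical fact: low-order moment relaxations of truncated least squares (TLS) are usually tight. Problems such as rotation search have fixed dimension and are solvable in polynomial time, so NP-hardness does not prevent one fixed relaxation from being tight on all data. We show that whether this happens depends on the redundant constraints in the formulation.

For rotation search and line fitting with $n$ measurements, we prove the following.

1. The standard moment hierarchy needs order $\Omega(n^{1/4})$, even when 99% of the measurements are noiseless inliers.
2. Every always-tight semidefinite relaxation in which the data enter only through the objective has size $2^{n^{\Omega(1)}}$. This bound is unconditional and persists if a polynomially large gap is allowed.
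3. After adding two redundant inequalities per measurement, and tie-breaking equations for degenerate data, a constant order is tight on every instance, for any noise and any outliers. Order 11 suffices for rotation search and order 7 for line fitting.

For rotation search, the single inequality per measurement used in existing estimation contracts still requires order $\Omega(n^{1/4})$.

## 1 Introduction

Many estimation problems in robotics and vision ask for a variable $x^\circ$ in a semialgebraic domain $\mathbb X$, given measurements $y_i=A_i^{\mathsf T}x^\circ+\epsilon_i$ of which an unknown subset has been replaced by outliers. Write $\rho_i(x)=\|y_i-A_i^{\mathsf T}x\|^2$, and rescale the data so that the inlier threshold is $\bar c=1$. The truncated least squares estimator solves

$$
f^\star=\min_{\omega\in\{0,1\}^n,\ x\in\mathbb X} f(\omega,x),\qquad f(\omega,x)=\sum_{i=1}^n \big(\omega_i\rho_i(x)+1-\omega_i\big). \tag{TLS}
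$$

**Tightness in practice.** Sparse order-2 moment relaxations of (TLS) often return a certified global optimum, even with 60–90% outliers [2, 3]. Carlone [1] asks for a priori guarantees that account for this behavior. His *estimation contracts* bound the error of a relaxation when the inliers are certifiably anti-concentrated or hypercontractive. His contracts under the much weaker assumption of nondegeneracy apply only if the relaxation turns out to be tight.

**The role of redundant constraints.** The relaxations in [2, 3] use the measurements only in the objective. The formulation analyzed in [1, Algorithm 4] also includes, as an aid to the analysis,

$$
\omega_i\rho_i(x)\le 1,\qquad i\in[n]. \tag{TLS1}
$$

We study in addition the two-sided constraints

$$
\omega_i(1-\rho_i(x))\ge0,\qquad (1-\omega_i)(\rho_i(x)-1)\ge0,\qquad i\in[n]. \tag{TLS2}
$$

These say that accepted measurements have small residuals and rejected ones have large residuals. All three formulations have optimal value $f^\star$.

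**Contribution.** Their relaxations have very different power. For rotation search, tightness on all instances behaves as follows.

| Relaxation | Tightness on all instances | Result |
|---|---|---|
| Moment hierarchy for (TLS) | needs order $\Omega(n^{1/4})$ | Theorem 5 |
| Any SDP with data-independent constraints | needs size $2^{n^{\Omega(1)}}$ | Theorem 6 |
| Moment hierarchy for (TLS1) | needs order $\Omega(n^{1/4})$ | Theorem 7 |
| Moment hierarchy for (TLS2), with ties broken | holds at order 11 | Theorem 11 |

Thus no choice of basis, sparsity pattern or data-independent redundant constraints makes a polynomial-size relaxation always tight. At high outlier rates, the failure can also ruin the estimate itself (Proposition 8).

**Paper structure.** Sections 2–5 cover related work, the models, preliminaries and the problem statement. Section 6 gives the lower bounds and the instance behind them. Section 7 gives the constant-order guarantee. Sections 8 and 9 discuss open problems and conclude. The longer proofs are in the appendices.

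## 2 Related Work

**Tightness in robotics and computer vision.** Peng, Fazlyab and Vidal [4] give conditions for tightness, and non-tight examples, for a basic relaxation of robust rotation search. Brynte et al. [5] classify the tightness of first-order relaxations of outlier-free rotation problems. Cifuentes et al. [6] show that tightness is stable under small noise. These results concern particular low-order relaxations.

The hardness results for robust fitting [7, 8] require the dimension to grow. In fixed dimension, (TLS) can be solved by enumeration in polynomial time [9]. We know of no earlier lower bound on the relaxation order that grows with $n$ in this regime. The only worst-case upper bound we know is linear in $n$, and comes from conditioning on all binary variables [10].

**Lower bounds for semidefinite programs.** Lee, Raghavendra and Steurer [11] proved the first superpolynomial size bounds for explicit polytopes, using the factorization viewpoint of [12]. Exponential bounds have recently been announced for constraint satisfaction [13] and perfect matching [14].

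Our Appendix D follows the strategy of [11]: replace the factorization by a proxy that behaves similarly against one test, then restrict to random coordinates. We need a version with a continuous parameter, for functions that are exponentially large away from the support of the test, and we prove it in full.

**Other ideas we use.** Localizing a semidefinite representation at an analytic point is due to Scheiderer [15]. The limit space in Lemma A2 is the "least space" of de Boor and Ron [16]. Lemma 10 uses symmetrization and Markov's inequality as in Nisan and Szegedy [17].

Theorem 11 combines Dudley's bound on the VC dimension of a linear space [18], Smolensky's degree reduction [19], and the flat-extension method [20]. Adding optimality conditions to obtain finite convergence is an established idea [21]. Here it gives an order that is independent of the data and of the number of binary variables.

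## 3 Motivating Problems

As in [1], $\mathbb X$ is a basic closed semialgebraic set whose description includes a ball constraint.

**Example 1 (Rotation search).** Here $\mathbb X=\mathrm{SO}(3)$, parametrized by matrices or unit quaternions, and $\rho_i=\|b_i-Ra_i\|^2$. The vectors $a_i,b_i\in\mathbb R^3$ are arbitrary. Their lengths absorb the noise scale of each measurement.

**Example 2 (Scalar regression).** Here $\mathbb X$ is any domain of dimension at least two, and $\rho_i=(y_i-a_i^{\mathsf T}x)^2$. *Line fitting* is the case where $\mathbb X$ is the unit disc. Padding with zeros transfers the lower bounds to general vector-valued measurements.

## 4 Preliminaries on Moment and Semidefinite Relaxations

The *order-$r$ moment relaxation*, $r\ge2$, minimizes $\tilde{\mathbb E}f$ over linear functionals $\tilde{\mathbb E}$ on polynomials of degree at most $2r$. These satisfy $\tilde{\mathbb E}1=1$ and vanish on multiples of the equality constraints. They also satisfy $\tilde{\mathbb E}[gp^2]\ge0$ for each product $g$ of distinct inequality constraints, including the empty product.

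The feasible set is nonempty and compact, so there is no duality gap. If the relaxation has value greater than $\mu$, then

$$
f-\mu=\sum_g g\,\sigma_g\quad\text{on }\{0,1\}^n\times\mathbb X, \tag{1}
$$

where each $\sigma_g$ is a sum of squares of polynomials of degree at most $r$. The *gap* of a relaxation is $f^\star$ minus its value. The relaxation is *tight* if the gap is zero.

**Definition 3.** A *data-independent relaxation of size $M$* consists of an affine section $\mathcal S$ of the cone of positive semidefinite $M\times M$ matrices and points $Z(\omega,x)\in\mathcal S$, neither depending on the measurements. For each instance it provides an affine function $C$ with $C(Z(\omega,x))=f(\omega,x)$. Its value is $\inf_{\mathcal S}C$.

This includes the relaxations of [2, 3, 4] and every dense or sparse moment relaxation of (TLS). For a space of functions $\mathcal U$, let $\Sigma(\mathcal U)$ denote the sums of squares of its elements.

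**Lemma 4.** *For each data-independent relaxation of size $M$, there is a space $\mathcal U$ of semialgebraic functions on $\{0,1\}^n\times\mathbb X$, of dimension at most $M^2+1$, such that $f-\mu\in\Sigma(\mathcal U)$ on every instance where the value exceeds $\mu$. For the order-$r$ relaxation of (TLS), one may instead take a finite-dimensional $\mathcal U$ whose elements have degree at most $r$ in $\omega$.*

*Proof.* The pairs $(f,C)$ span a finite-dimensional space, so finitely many of the equations $C(Z)=f(\omega,x)$ imply all of them. By semialgebraic choice, we may assume that $Z(\omega,x)$ is semialgebraic.

After restricting to the smallest face of the cone containing $\mathcal S$, Slater's condition holds. Duality gives $C-\mu=\langle Y,\cdot\rangle+c_0$ on $\mathcal S$, with $Y\succeq0$ and $c_0\ge0$. Hence $f-\mu=\|Y^{1/2}Z^{1/2}\|_F^2+c_0$. Let $\mathcal U$ be spanned by $1$ and the entries of $Z^{1/2}$.

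For the last claim, use (1) and the functions $\sqrt g\,p$ with $\deg p\le r$. In (TLS), each $g$ depends only on $x$. ∎

## 5 Uniform Tightness: Problem Statement

**Problem 1.** Fix a measurement model. Is there a relaxation order, independent of $n$, that is tight on all instances? More generally, is there an always-tight semidefinite relaxation of polynomial size?

## 6 Lower Bounds for Existing Formulations

### 6.1 Results

**Theorem 5 (Order).** *In Examples 1 and 2, for all $n$ and $r\ge2$, there is an instance with $n$ measurements, at least 99% of them noiseless inliers, on which the order-$r$ relaxation of (TLS) has gap at least*
$$\frac{\sqrt n}{240\,r^2}-4 .$$

**Theorem 6 (Size).** *There is an absolute constant $c>0$ such that the following holds in Examples 1 and 2 for all large $n$. Every data-independent relaxation of size at most $2^{n^c}$ has gap at least $n^c$ on some instance with $n$ measurements, at least 99% of them noiseless inliers.*

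**Theorem 7 (One-sided constraints).** *In rotation search, if $n\ge 5\cdot10^5\,r^4$, then the order-$r$ relaxation of (TLS1) is not tight on some instance with $n$ measurements, at least 99% of them noiseless inliers.*

A loose relaxation may still give a good estimate. The next result shows that it need not. We use the rounding of [1], namely $\hat x=\sum_i\tilde{\mathbb E}[\omega_ix]\big/\sum_i\tilde{\mathbb E}[\omega_i]$.

**Proposition 8 (Wrong estimates).** *For each $r\ge2$, there are arbitrarily large line-fitting instances with inlier rate $\Omega(r^{-4})$ on which $x^\circ$ is the unique TLS estimate, but every optimal solution of the order-$r$ relaxation of (TLS) gives $\|\hat x-x^\circ\|>3/4$.*

### 6.2 A planar instance

All four results come from one family of strips in the plane, with coordinates $\xi=(\tau,\zeta)$. Fix $N$ and set

$$m=N^2,\qquad H=(4N)^N,\qquad t=56NH,\qquad v_b=(4N)^b.$$

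Take the complete bipartite graph on the vertices $(-1,a)$ and $(1,v_b)$, with $a,b\in[N]$. Assign the numbers $t,t^2,\dots,t^m$ to its edges in any order, and call them $K_e$. For $e=(a,b)$, define

$$
\ell_e(\xi)=\zeta-\tfrac{1-\tau}2\,a-\tfrac{1+\tau}2\,v_b,\qquad h_e(\xi)=\tau+K_e\ell_e(\xi).
$$

The affine function $h_e$ equals $-1$ and $1$ at the endpoints of $e$, and vanishes at its midpoint $o_e$. For $u\in\{0,1\}^m$, put

$$
\varphi_\gamma(u,\xi)=\gamma+\sum_e u_e\big(h_e(\xi)^2-1\big).
$$

**Lemma 9.** *For every $\xi$, we have $\sum_e\min(h_e(\xi)^2,1)\ge m-3$. Equivalently, $\varphi_3\ge0$.*

*Proof.* Call $e$ *active* if $|h_e(\xi)|<1$. In that case $|\ell_e|\le(1+|\tau|)/K_e$. We must show that the sum of $1-h_e^2$ over active edges is at most 3.

Put $\alpha=(1-\tau)/2$ and $\beta=(1+\tau)/2$, so that $|\alpha|+|\beta|=\max(1,|\tau|)$.

Suppose three active edges have no common vertex. Their points $(a,v_b)$ are not collinear. This is immediate if two of them share a coordinate. Otherwise, order them by $b_1<b_2<b_3$. The slope between the first two has modulus below $v_{b_2}$, and the slope between the last two has modulus above $v_{b_2}$.

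The three equations $\zeta-\alpha a-\beta v_b=\ell_e$ therefore have a nonzero integer determinant. Cramer's rule gives

$$|\alpha|+|\beta|\le6H\max|\ell_e|\le 12H(|\alpha|+|\beta|)/t,$$

which is impossible. So either at most two edges are active, and we are done, or all active edges share a vertex.

Suppose that vertex has $\tau=-1$; the other case is symmetric. Let $e',e''$ be the active edges with the two largest constants $K'<K''$. Then

$$|\beta|\le|\ell_{e'}-\ell_{e''}|\le(4+4|\beta|)/K'.$$

Hence $|\beta|\le8/K'$ and $|\ell_{e'}|\le4/K'$. Every other active edge has $|\ell_e|\le|\ell_{e'}|+H|\beta|\le12H/K'$ and $K_e\le K'/t$. It follows that

$$|h_e+1|=|2\beta+K_e\ell_e|\le28H/t,\qquad 1-h_e^2\le 56H/t=1/N.$$

The total is at most $2+N\cdot(1/N)=3$. ∎

Low-degree certificates cannot prove anything close to this. Call $b(u,\xi)$ *$k$-simple* if it has degree at most $k$ in $u$ and is affine in $\xi$. Let $o$ be the centroid of the $2N$ vertices, and let $\mathbf 1_e$ be the indicator vector of $e$.

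**Lemma 10.** *Let $k\ge1$ and $1\le\gamma\le N/(12k^2)$. There is a signed measure $L=L_+-\delta_{(0,o)}$ of total variation at most 3 such that*
$$L(b^2)\ge0\ \text{ for all $k$-simple } b,\qquad L(\varphi_\gamma)\le-\tfrac12 .$$
*The measure $L_+$ is nonnegative. It is supported on the points $(\mathbf 1_e,o_e)$ and on the points $(u,p)$ where $p$ is a vertex and $u$ selects only edges at $p$.*

*Proof.* For a vertex $p$, let $b_p(z)$ be the mean of $b(u,p)$ when each edge at $p$ is selected independently with probability $z$ and no other edge is selected. This polynomial has degree at most $k$, and

$$b_p'(0)=\sum_{e\ni p}\big(b(\mathbf 1_e,p)-b(0,p)\big).$$

Summing over $p$ and using that $b$ is affine in $\xi$, we obtain

$$
b(0,o)=\frac1m\sum_e b(\mathbf 1_e,o_e)-\frac1{2m}\sum_p b_p'(0). \tag{2}
$$

Markov's inequality states that $|q'(0)|\le2k^2\max_{[0,1]}|q|$ whenever $\deg q\le k$. By Hahn–Banach, the functional $q\mapsto q'(0)$ on these polynomials is integration against a signed measure on $[0,1]$ of total variation at most $2k^2$.

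The last term of (2), with its sign, therefore equals $\int b\,d\mu$ for a fixed signed measure $\mu$ on the stated points $(u,p)$. Its total variation is at most $\vartheta=2k^2/N\le1/(6\gamma)$. Set

$$L_+=(1+\vartheta)\Big(\frac1m\sum_e\delta_{(\mathbf 1_e,o_e)}+|\mu|\Big).$$

Cauchy–Schwarz applied to (2) gives $b(0,o)^2\le L_+(b^2)$. The total variation of $L$ is at most $(7/6)^2+1$.

Finally, $\varphi_\gamma$ equals $\gamma-1$ at each $(\mathbf 1_e,o_e)$, and equals $\gamma$ at the other points involved. Thus

$$L(\varphi_\gamma)\le(1+\vartheta)(\gamma-1+\vartheta\gamma)-\gamma\le3\vartheta\gamma-1\le-\tfrac12 .\qquad∎$$

A general certificate need not be affine in $x$. In the appendices we shrink the instance towards a point of $\mathbb X$, which forces the certificate to become affine in the limit.

## 7 Tightness at Constant Order

Put $Q_i=\rho_i-1$. Let $\mathcal Q$ be the span of all such quadratics allowed by the model, modulo the quadratic equations of $\mathbb X$, and let $D=\dim\mathcal Q$. The zero measurement shows that $1\in\mathcal Q$.

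For rotation search in quaternions, $\mathcal Q$ consists of the quadratic forms on $\mathbb R^4$, so $D=10$. For line fitting, $D=6$. For any linear model in $d$ variables, $D\le\binom{d+2}2$.

For each $T\subseteq[n]$ with $|T|=D$, choose coefficients $\lambda_i$ as follows.

- If $(Q_i)_{i\in T}$ is a basis of $\mathcal Q$, write $\sum_{i\in T}\lambda_iQ_i=1$.
- Otherwise, call $T$ *degenerate* and write $\sum_{i\in T}\lambda_iQ_i=0$ with some $\lambda_i<0$.

Define
$$\chi_T=\prod_{i\in T:\ \lambda_i\ge0}\omega_i\prod_{i\in T:\ \lambda_i<0}(1-\omega_i).$$

For each degenerate $T$, we add the *tie-breaking equation* $\chi_T=0$ to (TLS2). For almost all data there are no such equations, since the relevant determinants are nonzero polynomials in the data.

These equations preserve $f^\star$. Indeed, for any $x$, set $\omega_i=1$ exactly when $Q_i(x)\le0$. For a degenerate $T$, having $\chi_T=1$ would then force $\sum\lambda_iQ_i(x)<0$.

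**Theorem 11 (Constant order).** *Suppose that the order-$r_0$ relaxation of outlier-free least squares, $\min_{x\in\mathbb X}\sum_{i\in I}\rho_i(x)$, is tight for every $I\subseteq[n]$, where $r_0\ge1$. Then the relaxation of (TLS2) with tie-breaking is tight at every order $r\ge\max(3,D+2r_0-1)$. An optimal inlier set can be extracted from any optimal solution by linear algebra.*

*In particular, order 11 is tight on every instance of rotation search in quaternions, and order 7 is tight on every instance of line fitting.*

*Proof.* Let $\tilde{\mathbb E}$ be feasible.

**(i) Every $D$-set has a forbidden pattern.** If $T$ is not degenerate, then

$$\tilde{\mathbb E}[\chi_T^2]=\tilde{\mathbb E}[\chi_T]=\sum_{i\in T}\lambda_i\tilde{\mathbb E}[\chi_TQ_i].$$

Modulo the Boolean equations, each $-\lambda_i\chi_TQ_i$ is a square times one of the constraints (TLS2), of total degree at most $2D+1\le2r$. Hence $\tilde{\mathbb E}[\chi_T^2]=0$. For degenerate $T$, this follows from tie-breaking.

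**(ii) The binary variables act as commuting projections.** Let $\mathcal K$ be the space of polynomials $p(\omega)$ with $\deg p\le D$ and $\tilde{\mathbb E}[p^2]=0$. By Cauchy–Schwarz,

$$\tilde{\mathbb E}[pq]=0\qquad\text{for }p\in\mathcal K\text{ and }\deg q(\omega,x)\le r. \tag{3}$$

Give $\mathcal H=\mathbb R[\omega]_{\le D}/\mathcal K$ the inner product $\tilde{\mathbb E}[pq]$. The top-degree term of $\chi_T\in\mathcal K$ is $\pm\prod_{i\in T}\omega_i$. So every class has a representative of degree at most $D-1$.

On such representatives, define $M_i[p]=[\omega_ip]$. This is well defined because $\tilde{\mathbb E}[(\omega_ip)^2]=\tilde{\mathbb E}[p\cdot\omega_ip]$. The $M_i$ are self-adjoint, and

$$\langle M_i[p],M_j[q]\rangle=\tilde{\mathbb E}[\omega_i\omega_jpq].$$

They are therefore commuting orthogonal projections. Decompose $[1]=\sum_z[e_z]$ into nonzero joint eigenvectors, indexed by distinct $z\in\{0,1\}^n$. We may take $\deg e_z\le D-1$, and we have $(\omega_i-z_i)e_z\in\mathcal K$.

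**(iii) The objective decomposes.** Let $g(x)$ have degree at most 2. By (3), $\tilde{\mathbb E}[\omega_ie_ze_{z'}g]$ equals both $z_i\tilde{\mathbb E}[e_ze_{z'}g]$ and $z_i'\tilde{\mathbb E}[e_ze_{z'}g]$. Hence $\tilde{\mathbb E}[e_ze_{z'}g]=0$ for $z\ne z'$. Repeated use of (3) now gives

$$
\tilde{\mathbb E}f=\sum_z\tilde{\mathbb E}[e_zf(\omega,x)]=\sum_z\tilde{\mathbb E}[e_zf(z,x)]=\sum_z\tilde{\mathbb E}[e_z^2f(z,x)].
$$

The weights $p_z=\tilde{\mathbb E}[e_z^2]$ are positive and sum to 1. Each functional $g\mapsto\tilde{\mathbb E}[e_z^2g]/p_z$ is feasible for the order-$r_0$ relaxation on $\mathbb X$. By hypothesis,

$$\tilde{\mathbb E}f\ge\sum_zp_z\min_{x\in\mathbb X}f(z,x)\ge f^\star .$$

At an optimal $\tilde{\mathbb E}$, equality holds. Every $z$ that appears is then an optimal inlier set.

Both special cases have $r_0=1$. In quaternions, least squares is a smallest-eigenvalue problem, and on the disc it is convex. ∎

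Theorem 11 assumes nothing about the noise or the outliers. In these models, the a posteriori TLS contract of [1, Section 6.1] therefore becomes an a priori contract for the estimate extracted from this relaxation, with no certifiability assumption.

## 8 Extensions and Open Problems

**Least trimmed squares.** The size bound of Theorem 6 also applies to least trimmed squares with the data-independent constraint on $\sum_i\omega_i$. Append $n$ measurements of constant squared residual 1, and select $n$ of the $2n$ measurements. The optimum is $f^\star$, and setting the new variables to $1-\omega_i$ recovers $f$.

**Limitations and open problems.** Our lower bounds are worst-case results, so they are consistent with the tightness observed in experiments. The hard instances use measurement vectors of very different lengths. We do not know whether the order must grow when all vectors in rotation search have unit length.

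We have not optimized the exponents $1/4$ and $c$. Order 11 is far beyond current solvers, so the smallest always-tight order for (TLS2) is also of interest. The constraints (TLS2) can be added to an order-2 relaxation as $2n$ scalar inequalities, but we have not tested their numerical effect.

## 9 Conclusions

For rotation search, neither a fixed order of the existing hierarchies nor any polynomial-size data-independent relaxation is always tight. Requiring both that accepted measurements fit and that rejected measurements do not fit changes this. With ties broken, a constant order then reduces tightness of the robust problem to tightness of the outlier-free problem.

## Appendix A. Embedding and Rescaling the Planar Instance

**Lemma A1 (Embedding).** *In either example, let $\mathcal U$ be a finite-dimensional space of semialgebraic functions on $\{0,1\}^n\times\mathbb X$. There is an analytic map $\xi\mapsto x(\xi)\in\mathbb X$, defined on a disc about 0, along which all elements of $\mathcal U$ are analytic. Moreover, for each $\delta>0$, there are $m$ measurements with squared residuals $T_e$ such that*

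$$
\lim_{\delta\to0}T_e(x(\delta\xi))=h_e(\xi)^2,\qquad \sum_e\min(T_e,1)+J\ge m-3\ \text{ on }\mathbb X. \tag{A1}
$$

*Here $J$ is the TLS cost of $3m$ noiseless inliers for $x^\circ=x(0)$, which do not depend on $\delta$.*

*Proof.* We use the standard fact that a semialgebraic function on an open subset of $\mathbb R^d$, or on a sphere, is analytic on a dense open subset.

*Scalar regression.* Some coordinate projection $\mathrm{pr}:\mathbb X\to\mathbb R^2$ has an image with nonempty interior. Take a semialgebraic section of $\mathrm{pr}$, and center it at a point where it and its compositions with $\mathcal U$ are analytic. This gives $\mathrm{pr}(x(\xi)-x^\circ)=\xi$. Set $T_e(x)=h_e(\mathrm{pr}(x-x^\circ)/\delta)^2$ and apply Lemma 9. Any noiseless inliers will do.

*Rotation search.* For a unit quaternion $q$,

$$
\|b-R(q)a\|^2=(\|a\|-\|b\|)^2+4\|a\|\|b\|\operatorname{dist}(q,\Pi)^2, \tag{A2}
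$$

where $\Pi\subset\mathbb R^4$ is the plane of quaternions rotating the direction of $a$ to that of $b$; see [4, Lemma 2.1]. Every plane occurs. Indeed, an orthonormal pair has the form $(q',q'\hat a)$ for a unit pure quaternion $\hat a$, and we may take the directions $\hat a$ and $R(q')\hat a$. Thus $\alpha+\beta\operatorname{dist}(q,\Pi)^2$ is a squared residual for all $\alpha,\beta\ge0$ and all $\Pi$.

Choose $q^\circ$ near which $\mathcal U$ is analytic. Take orthonormal coordinates with $q^\circ=(1,0,0,0)$, and let $x(\xi)$ be the rotation with quaternion proportional to $(1,\tau,\zeta,0)$. If $h_e=h^0+h^1\tau+h^2\zeta$, set

$$T_e(q)=\big(h^0q_0+(h^1q_1+h^2q_2)/\delta\big)^2+\lambda_eq_3^2,\qquad \lambda_e=\|(h^0,h^1/\delta,h^2/\delta)\|^2 .$$

This equals $\lambda_e\operatorname{dist}(q,\Pi_e)^2$ for a plane $\Pi_e$, and it has the required limit.

For the inliers, take $m$ copies of each of $1-q_0^2-q_j^2$, $j=1,2,3$. Each is at most 1, so $J=2m(1-q_0^2)$.

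If $q_0\ne0$, put $\xi=(q_1,q_2)/(\delta q_0)$. Then $\min(T_e,1)\ge q_0^2\min(h_e(\xi)^2,1)$. By Lemma 9, the total cost is at least $q_0^2(m-3)+2m(1-q_0^2)\ge m-3$. If $q_0=0$, then $J$ alone suffices. ∎

From now on we regard elements of $\mathcal U$ as functions of $(\omega,\xi)$ through this map.

**Lemma A2 (Rescaling).** *Let $\Omega$ be finite, and let $\mathcal U$ be a finite-dimensional space of functions on $\Omega\times(\text{a disc about }0)$, analytic in $\xi$. There is a space $\mathcal U^\downarrow$ of the same dimension, consisting of polynomials in $\xi$ whose coefficients are linear combinations of Taylor coefficients of $\mathcal U$, with the following property.*

*Let $\sigma_\delta\in\Sigma(\mathcal U)$ for a sequence $\delta\to0$. Suppose $\sigma_\delta(\omega,\delta\xi)$ stays bounded at each point of $\Omega\times O$, where $O\subseteq\mathbb R^2$ is open and nonempty. Then a subsequence converges pointwise on $\Omega\times\mathbb R^2$ to an element of $\Sigma(\mathcal U^\downarrow)$. If the limit has degree at most 2 in $\xi$, the functions being squared are affine in $\xi$.*

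*Proof.* Filter $\mathcal U$ by the order of vanishing at $\xi=0$, minimized over $\omega$. Choose an adapted basis $u_j$, with orders $d_j$. Its lowest-order Taylor terms $u_j^\downarrow$ are linearly independent. Let $\mathcal U^\downarrow$ be their span.

The vector $U_\delta=(\delta^{-d_j}u_j(\omega,\delta\xi))_j$ tends pointwise to $U_0=(u_j^\downarrow)_j$. Write $\sigma_\delta(\omega,\delta\xi)=U_\delta^{\mathsf T}Y_\delta U_\delta$ with $Y_\delta\succeq0$.

Choose points of $\Omega\times O$ at which the values of $U_0$ form a basis. Boundedness at these points bounds $Y_\delta$, so a subsequence converges. The last claim holds because top-degree terms of real squares cannot cancel. ∎

## Appendix B. Proofs of Theorem 5 and Proposition 8

**Proof of Theorem 5.** Let $N=\lfloor\sqrt n/20\rfloor$ and $\gamma=N/(12r^2)$. We may assume $\gamma\ge1$, since otherwise the claimed bound is negative.

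Take $\mathcal U$ from the last part of Lemma 4, and apply Lemma A1. Complete the instance with arbitrary fixed noiseless inliers. Only $m\le n/400$ measurements are not noiseless inliers, and $f^\star\ge m-3$.

Suppose the relaxation has value greater than $m-\gamma$ for a sequence $\delta\to0$. Then $f-m+\gamma\in\Sigma(\mathcal U)$. Set the inlier variables to 1, and call the other variables $u$. At $x(\delta\xi)$, this function tends to $\varphi_\gamma(u,\xi)$.

By Lemma A2, $\varphi_\gamma$ is a sum of squares of $r$-simple functions. This contradicts Lemma 10. So for all small $\delta$, the gap is at least $\gamma-3\ge\sqrt n/(240r^2)-4$. ∎

**Proof of Proposition 8.** Take $N=480r^2$, $\gamma=40$ and $x^\circ=(0,1)$. The four inliers have residuals $10(x_2-1)\pm x_1/10$, two of each sign. The $m$ outliers have residuals

$$h_e(x_1/\delta,\,10Hx_2/\delta)=\frac{10HK_e}{\delta}\,(x_2-c_ex_1-\delta c_e'),\qquad |c_e|,|c'_e|\le\tfrac1{10}.$$

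On the disc, an inlier residual has modulus below 1 only if $x_2>0.89$. For small $\delta$, an outlier residual does so only if $|x_2|<0.2$.

By Lemma 9, the outliers can reduce the cost from $n=m+4$ by at most 3. The inliers reduce it by 4 at $x^\circ$, and by less elsewhere. So $x^\circ$ is the unique TLS estimate.

Apply the preceding proof with $x(\xi)=(\tau,\zeta/(10H))$ and the inlier variables set to 0. For small $\delta$, the relaxation has value at most $n-40$. Since $\tilde{\mathbb E}[\omega_i\rho_i]\ge0$ and $\tilde{\mathbb E}\omega_i\le1$, any optimizer satisfies $\sum_i\tilde{\mathbb E}\omega_i\ge40$ and $\tilde{\mathbb E}[\omega_i\rho_i]\le n$.

Cauchy–Schwarz and the ball constraint give $|\tilde{\mathbb E}[\omega_ix_j]|\le\tilde{\mathbb E}\omega_i$. For each outlier, Cauchy–Schwarz also gives $\tilde{\mathbb E}[\omega_e(x_2-c_ex_1)]=O(\delta)$. Therefore

$$\hat x_2\le\tfrac1{10}+\tfrac4{40}+O(\delta)<\tfrac14 .$$

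Replicating every measurement equally often gives arbitrarily large instances. Identifying the variables of the copies scales the bound on the relaxed value, and the same calculation applies. ∎

## Appendix C. Proof of Theorem 7: One-Sided Constraints

We reverse the roles of accepting and rejecting a measurement, so that the constraints (TLS1) apply in the state where they do not help.

Let $N=48r^2$. Take the instance of Lemma A1, completed with noiseless inliers, and put $\kappa=1/\max_e\lambda_e$. Note that $\kappa\to0$ as $\delta\to0$. Multiply the squared residuals of all inliers by $\kappa$, and replace each $T_e$ by two measurements:

- a *reversed* measurement with squared residual $1-\kappa(T_e-1)$;
- a *companion* with squared residual $\kappa T_e\le1$.

Both exist by (A2), because $\operatorname{dist}(q,\Pi)^2+\operatorname{dist}(q,\Pi^\perp)^2=1$. There are $2m\le n/100$ of these measurements. Each pair has TLS cost $1+\kappa\min(T_e,1)$, so $f^\star\ge m+\kappa(m-3)$.

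Suppose the relaxation is tight for a sequence $\delta\to0$. Apply (1) with $\mu=m+\kappa(m-4)$. Set the reversed variables to $1-u_e$ and all other binary variables to 1. Divide by $\kappa$, absorbing this factor and the constant ball constraint into the $\sigma_g$. At $x(\delta\xi)$, we obtain

$$\varphi_4(u,\xi)+o(1)=\sum_g g\,\sigma_g .$$

The constraint of a non-reversed measurement tends to 1. The constraint of reversed measurement $e$ is $u_e+\kappa(1-u_e)(T_e-1)$. Hence all terms are eventually nonnegative at each point of

$$\mathcal W=\{(u,\xi):\ h_e(\xi)^2>1\text{ whenever }u_e=0\}.$$

This set contains $\{0,1\}^m\times O$, where $O=\{\xi:h_e(\xi)^2>1\text{ for all }e\}$. The open set $O$ contains the far part of all but finitely many rays from the origin.

**Terms with no reversed constraint.** By Lemma A2, along a subsequence their sum tends to a sum of squares $\sigma$ of polynomials of degree at most $r$ in $u$. We have $\sigma\le\varphi_4$ on $\overline{\mathcal W}$. Growth along rays forces $\sigma$ to have degree at most 2 in $\xi$. So $\sigma$ is a sum of squares of $r$-simple functions.

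**The other terms, at $u=0$.** Suppose $g$ contains the reversed constraints indexed by $I\neq\emptyset$. Then $\kappa^{|I|}\sigma_g(0,\delta\xi)$ is pointwise bounded on $O$. Along a subsequence it tends to a polynomial $\pi$ satisfying

$$0\le\pi\prod_{e\in I}(h_e^2-1)\le4\quad\text{on }O.$$

Thus $\pi$ tends to zero along almost every ray, so $\pi=0$. It follows that $\sigma(0,\xi)=4$ on $O$, and hence for all $\xi$.

**Conclusion.** Take $L$ from Lemma 10 with $k=r$ and $\gamma=4$. We claim that $L_+$ is supported in $\overline{\mathcal W}$.

We have $(\mathbf 1_e,o_e)\in\mathcal W$ because $|\ell_{e'}(o_e)|\ge1/2$ for $e'\ne e$. A vertex with $\tau=-1$ is a limit of points of $O$ directly below it. A vertex with $\tau=1$ is a limit of points of $O$ directly above it. This proves the claim.

Therefore $0\le L(\sigma)\le L(\varphi_4)\le-1/2$, a contradiction. ∎

## Appendix D. Proof of Theorem 6: Arbitrary Semidefinite Relaxations

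For $\omega\in\{0,1\}^{m\times s}$ and $S\in[s]^m$, write $\omega_S=(\omega_{i,S_i})_{i\in[m]}$.

**Lemma A3 (Lifting).** *There is an absolute integer $C$ with the following property. Let $\Xi\subset\mathbb R^2$ be finite. For each $\xi\in\Xi$, let $E_\xi\subseteq[m]$, and put*
$$\mathcal A=\{(u,\xi):\ \xi\in\Xi,\ \operatorname{supp}u\subseteq E_\xi\}.$$
*Let $k,\gamma,\Gamma\ge1$, let $\Theta\ge\max(2,m,k,\gamma,|\Xi|,\log\Gamma)$, and let $s\ge\Theta^C$. Suppose that a function $\varphi(u,\xi)$ satisfies the following conditions.*

1. *We have $\varphi\le\gamma$ on $\mathcal A$, and $\sum_{\xi\in\Xi}\varphi(u,\xi)\le\Gamma$ for every $u\in\{0,1\}^m$.*
2. *Some signed measure $L$ on $\mathcal A$, of total variation at most 3, has $L(\varphi)\le-1/2$ and $L(b^2)\ge0$ for all $k$-simple $b$.*
3. *There are vectors $v(\omega)\in\mathbb R^\nu$ and matrices $P_S(\xi)$, affine in $\xi$, with $\varphi(\omega_S,\xi)=\|P_S(\xi)v(\omega)\|^2$ for all $\omega$, $S$ and $\xi\in\Xi$.*

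*Then $\nu>2^k$.*

*Proof.* Suppose $\nu\le2^k$. We construct a smooth matrix function $B$ on which the test defined by $L$ is negative. We then show that $B$ has nearly degree $k$ on random coordinates $S$, which makes the same test nearly nonnegative.

**Step 1: Normalization.** Write $a=(S,\xi)$, $P_a=P_S(\xi)$ and $Y_a=P_a^{\mathsf T}P_a$. Let $\mathsf A$ denote $\mathbb E_S\sum_{\xi\in\Xi}$, with $S$ uniform.

Project away the common kernel of the $Y_a$, and change basis so that $\mathsf A[Y]=\Gamma I$. Then $\|v(\omega)\|\le1$ by condition 1. At least half of the $S$ satisfy $\sum_\xi\operatorname{tr}Y_a\le2\nu\Gamma$. Replace $P_S$ by zero for all other $S$.

**Step 2: A smooth test.** Let $\Lambda=\Theta^{C_1}$ for a large absolute constant $C_1$. On $[0,1]$, define the densities
$$\pi_1(t)=\frac{\Lambda e^{\Lambda t}}{e^\Lambda-1},\qquad\pi_0(t)=\pi_1(1-t),$$
and let $\pi_u$ be the corresponding product density on $[0,1]^m$. For $\theta$ uniform in $[0,1]^{m\times s}$, set

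$$
d_a=\sum_uL(u,\xi)\pi_u(\theta_S),
$$
$$
w_a=\sum_u|L(u,\xi)|\pi_u(\theta_S)+\prod_{i\in E_\xi}\Big(\pi_0(\theta_{i,S_i})+\frac1m\Big)\prod_{i\notin E_\xi}\pi_0(\theta_{i,S_i}).
$$

Put $\bar w=\mathsf A[w]$. Then $\mathbb E\bar w\le6\Theta$, and pointwise $\bar w\le W:=4\Theta(3\Lambda)^m$. Define

$$
F=\mathsf A[dY],\qquad G_0=I+\mathsf A[wY],
$$
$$
g_a=w_a\Big(1+\frac{\bar w}{\nu}\operatorname{tr}(G_0^{-1}Y_a)\Big),\qquad G=I+\mathsf A[gY].
$$

We have $\pm F\preceq G_0\preceq G$ and $g_a\le3W\Gamma w_a$. Since $\mathsf A[w\operatorname{tr}(G_0^{-1}Y)]\le\nu$, we also have $\mathsf A[g]\le2\bar w$.

Let $\ell_a=\operatorname{tr}(G^{-1}Y_a)$. From $\mathsf A[g\ell]\le\nu$ and $g_a\ge w_a\bar w\ell_a/\nu$, we get

$$\bar w\,\mathsf A[w\ell^2]\le\nu^2. \tag{A3}$$

**Step 3: The test has a negative direction.** Obtain $\omega$ by rounding each entry of $\theta$ to the nearest bit, and write $v=v(\omega)$.

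Under the density $\pi_u(\theta_S)$, we have $\omega_S=u$ except with probability at most $me^{-\Lambda/2}$. Under the normalized last term of $w_a$, we have $(\omega_S,\xi)\in\mathcal A$ with the same bound on the exceptional probability.

Since $\log(W\Gamma^2)=O(\Theta\log\Lambda)$, taking $C_1$ large gives

$$
\mathbb E[v^{\mathsf T}Fv]\le\tfrac12\big(-\tfrac12+3\Gamma me^{-\Lambda/2}\big)\le-\tfrac18,
$$
$$
\mathbb E[v^{\mathsf T}Gv]\le1+12\gamma\Theta+18W\Gamma^2\Theta me^{-\Lambda/2}\le14\Theta^2 .
$$

Pointwise, $v^{\mathsf T}Gv\le3\Gamma W$.

The matrix $\hat F=G^{-1/2}FG^{-1/2}$ has spectrum in $[-1,1]$. Put $\lambda=\max(0,-\lambda_{\min}(\hat F))$ and $\varepsilon=1/(224\Theta^2)$. Then

$$\tfrac18\le\mathbb E[\lambda\,v^{\mathsf T}Gv]\le\tfrac1{16}+3\Gamma W\,\mathbb P(\lambda\ge\varepsilon).$$

Hence $\mathbb P(\lambda\ge\varepsilon)\ge1/(48\Gamma W)$.

**Step 4: A smooth negative direction.** Let $R$ be the horizontal concatenation of $I$ and all the blocks $\sqrt{s^{-m}g_a}\,P_a^{\mathsf T}$, so that $RR^{\mathsf T}=G$. Set

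$$
B=(I-G^{-1}F)^jG^{-1}R,\qquad j=\Big\lceil\frac2\varepsilon\log\frac{384\nu\Gamma W}{\varepsilon}\Big\rceil=\Theta^{O(1)} .
$$

Then $G^{1/2}B=(I-\hat F)^jG^{-1/2}R$, and $G^{-1/2}R$ has orthonormal rows. Summing over the eigenvalues $h$ of $\hat F$,

$$
Z:=\operatorname{tr}(B^{\mathsf T}GB)=\sum_h(1-h)^{2j},
$$
$$
\operatorname{tr}(B^{\mathsf T}FB)=\sum_hh(1-h)^{2j}\le-\frac\varepsilon2Z+2\nu\Big(1+\frac\varepsilon2\Big)^{2j}.
$$

Step 3 gives $\mathbb EZ\ge(1+\varepsilon)^{2j}/(48\Gamma W)$. Since $(1+\varepsilon)/(1+\varepsilon/2)\ge e^{\varepsilon/4}$, the choice of $j$ yields

$$\mathbb EZ\ge1,\qquad \mathbb E\operatorname{tr}(B^{\mathsf T}FB)\le-\frac\varepsilon4\,\mathbb EZ. \tag{A4}$$

**Step 5: Derivatives of $B$.** Fix $\theta$, and perturb it by a complex $z$ with $\|z\|_\infty\le\eta$. Put $\alpha=\Lambda m\eta$, which will be small.

Each $w_a$ is a positive combination of exponentials $e^{\langle c,\theta\rangle}$ with $\|c\|_1\le\Lambda m$. The function $d_a$ combines the same exponentials, with coefficients of no larger modulus. So $w_a$ and $\bar w$ change by factors $1+O(\alpha)$, and $d_a$ changes by $O(\alpha)w_a$.

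By Cauchy–Schwarz, complex numbers with $|c_a|\le\alpha g_a$ satisfy $\|G^{-1/2}\mathsf A[cY]G^{-1/2}\|\le\alpha$. The same holds with $w$ and $G_0$ in place of $g$ and $G$. It follows that
$$G_0(\theta+z)^{-1}=G_0^{-1/2}(I+O(\alpha))G_0^{-1/2},$$
where errors are in operator norm and matrices without an argument are evaluated at $\theta$.

Since $Y_a\succeq0$, the numbers $\operatorname{tr}(G_0^{-1}Y_a)$, $g_a$ and $\sqrt{g_a}$ also change by factors $1+O(\alpha)$. Thus $B$ is holomorphic on this polydisc, and

$$
G^{1/2}B(\theta+z)=(I-\hat F+O(\alpha))^j\,(I+O(\alpha))\,G^{-1/2}R\,(I+O(\alpha)).
$$

Choose $\eta=\Theta^{-O(1)}$ so that $j\alpha$ is a sufficiently small constant. The displayed matrix then has operator norm at most $2(1+\lambda)^j$. Its squared Frobenius norm is therefore at most $4\nu(1+Z)$.

For a set $T$ of coordinates, let $\partial_T$ differentiate once in each of them, and put $X_T=\|G^{1/2}\partial_TB\|_F^2$. Parseval's identity on the torus of radius $\eta$ gives

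$$\sum_T\eta^{2|T|}X_T\le4\nu(1+Z). \tag{A5}$$

**Step 6: $B$ has nearly low degree on $S$.** Draw $S$ and $\theta$ uniformly. Independently draw $t_i^0\sim\pi_0$ and $t_i^1\sim\pi_1$ for $i\in[m]$. Let $\theta^u$ be $\theta$ with each entry $(i,S_i)$ replaced by $t_i^{u_i}$, and expand

$$B(\theta^u)=\sum_{J\subseteq[m]}\Delta_J\prod_{i\in J}u_i.$$

Write $S_J=\{(i,S_i):i\in J\}$. The coefficient $\Delta_J$ is the oriented integral of $\partial_{S_J}B$ over the box with corners $t_J^0$ and $t_J^1$, with the other selected entries held at $t^0$.

Fix $\xi$ and $J\subseteq E_\xi$. Put $\psi=\prod_{i\notin J}\pi_0(\theta_{i,S_i})$, so that $\psi\le m^{|J|}w_a$. Enlarging the box to $[0,1]^J$ and applying Jensen's inequality gives

$$\mathbb E\|P_a\Delta_J\|_F^2\le\mathbb E_\theta\mathbb E_S[\psi\,\ell_aX_{S_J}].$$

For fixed $\theta$, the variables $\psi$ and $X_{S_J}$ depend on disjoint coordinates of $S$. Cauchy–Schwarz, (A3) and (A5) therefore give

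$$
\mathbb E_S[\psi\ell_aX_{S_J}]\le\big(\mathbb E_S[\psi\ell_a^2]\;\mathbb E_S[\psi]\;\mathbb E_S[X_{S_J}^2]\big)^{1/2}\le4\nu^2(1+Z)\Big(\frac m{\eta^2\sqrt s}\Big)^{|J|}.
$$

Put $\beta=m^{3/2}/(\eta s^{1/4})$, and choose $C$ so that $\beta\le\varepsilon/200$. For $(u,\xi)\in\mathcal A$, let $V=P_aB(\theta^u)$, and let $V_>$ be its part of degree greater than $k$ in $u$. Only sets $J\subseteq E_\xi$ contribute. By Minkowski's inequality and $\nu\le2^k$,

$$
(\mathbb E\|V_>\|_F^2)^{1/2}\le3\nu(\mathbb EZ)^{1/2}\sum_{i>k}\beta^i\le3(2\beta)^k(\mathbb EZ)^{1/2}\le6\beta(\mathbb EZ)^{1/2}.
$$

**Step 7: Contradiction.** The definitions of $F$ and $G$ give

$$\mathbb E\,L(\|V\|_F^2)=\mathbb E\operatorname{tr}(B^{\mathsf T}FB),\qquad \mathbb E\,|L|(\|V\|_F^2)\le\mathbb EZ.$$

Step 6 gives $\mathbb E\,|L|(\|V_>\|_F^2)\le(11\beta)^2\,\mathbb EZ$. Every entry of $V-V_>$ is $k$-simple, so $L(\|V-V_>\|_F^2)\ge0$. Expanding this square and applying Cauchy–Schwarz,

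$$\mathbb E\operatorname{tr}(B^{\mathsf T}FB)\ge-(22\beta+121\beta^2)\,\mathbb EZ>-\frac\varepsilon4\,\mathbb EZ.$$

This contradicts (A4). ∎

**Proof of Theorem 6.** Set

$$N=\big\lfloor(n/100)^{1/(4C+2)}\big\rfloor,\quad \gamma=\sqrt N,\quad k=\lfloor N^{1/4}/4\rfloor,\quad\Theta=N^4,\quad s=\Theta^C .$$

Then $ms\le n/100$, and for large $n$ Lemma 10 applies to $\varphi_\gamma$.

Let $\Xi$ consist of the vertices, the midpoints and $o$. The corresponding sets $E_\xi$ are the edges at the vertex, the single edge, and the empty set. On $\Xi$, we have $|h_e|\le1+t^mH$. Conditions 1 and 2 of Lemma A3 therefore hold with $\log\Gamma=O(N^3\log N)\le\Theta$.

Given a relaxation of size $M$, take $\mathcal U$ from Lemma 4 and apply Lemma A1. For each $S\in[s]^m$ and $\delta>0$, build an instance as follows:

- Measurement $(e,S_e)$ has squared residual $T_e$.
- Every other measurement indexed by $[m]\times[s]$ has constant squared residual 1, obtained by taking $a_i=0$.
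- The remaining $n-ms$ measurements are fixed noiseless inliers, including those of Lemma A1.

By (A1), each such instance has $f^\star\ge ms-3$.

Suppose all these instances have gap less than $\gamma-3$. Then $f-ms+\gamma\in\Sigma(\mathcal U)$ for each of them. Set the inlier variables to 1 and let $\delta\to0$. By Lemma A2, every $\varphi_\gamma(\omega_S,\xi)$ is a sum of squares of elements of the same space $\mathcal U^\downarrow$ that are affine in $\xi$.

Choose a basis of these affine elements, and let $v(\omega)$ list the three coefficients of each basis element. This gives condition 3 of Lemma A3 with $\nu\le3(M^2+1)$. Hence $3(M^2+1)>2^k$.

Both $k$ and $\gamma-3$ grow as fixed positive powers of $n$, which proves the theorem for a sufficiently small $c>0$. ∎
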